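# A Short Proof of Benign Overfitting and Grokking in ReLU Networks for XOR Cluster Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network can fit noisy labels perfectly and still predict well, and it may do so only after a period in which it fits them and predicts at chance level. Xu, Wang, Frei, Vardi and Hu proved that both behaviors occur when a two-layer ReLU network is trained by gradient descent on XOR cluster data. We give a much shorter, self-contained proof of their theorem under the same assumptions. The main observation is that, during the period covered by the theorem, a sample whose label disagrees with the sign of a neuron activates that neuron at most once. This reduces the analysis of the trajectory to counting. With $n$ samples, the proof also extends the guarantee from $\sqrt n$ to $n$ steps, and shows that with probability $0.99$ a constant number of steps suffices for generalization.

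## 1 Introduction

Fitting the noise in a training set is traditionally expected to hurt prediction. Two phenomena observed in neural networks go against this expectation:

- **Benign overfitting** [BLLT20]: the model interpolates noisy labels, yet its test error is close to optimal.
- **Grokking** [PBE+22]: the model first interpolates with chance-level test error, and begins to generalize only after further training.

Most analyses of benign overfitting in neural networks concern distributions on which a linear classifier already succeeds. Xu, Wang, Frei, Vardi and Hu [XWF+24] treated the XOR cluster distribution, on which linear classifiers fail. They proved that a two-layer ReLU network trained by gradient descent (GD) fits all the noisy labels after one step, with test error near $1/2$. Later it reaches exponentially small test error while still fitting every label.

In this work, we prove their theorem at full strength using only textbook inequalities. The argument is simpler in three places.

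1. **The trajectory.** The original proof allows a sample with the opposite label to switch a neuron on and off repeatedly, and controls this oscillation by cutting time into excursions. We show that such a sample activates the neuron at most once, so the excursion analysis is not needed.
2. **The initialization.** The original proof uses estimates of Gaussian orthant probabilities, third and fourth moments, and several applications of the Berry–Esseen theorem. We replace the initial activations by fair coins using Pinsker's inequality. Enough neurons then start in the right direction because the imbalance of the data and the fluctuation of a neuron are random walks *with the same law*.
3. **The test error.** The original proof has separate arguments for the first step and for later steps. We deduce both from one lemma, which reduces the test error to the values of the network at the four cluster means.

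### 1.1 Additional Related Work

**Benign overfitting.** Frei, Chatterji and Bartlett [FCB22] proved benign overfitting for two-layer networks on two-cluster data, bounding the test error through a normalized margin. Xu and Gu [XG23] extended this to ReLU. Cao et al. [CCBG22] and Kou et al. [KCCG23] analyzed convolutional networks by expanding the weights along the signal and noise vectors. George et al. [GMSN23] reduced training with the hinge loss to counting clean and corrupt activations. We use versions of all three devices.

**Grokking.** Grokking has also been proved for homogeneous networks with large initialization and weight decay [LJL+24], and for ridge regression [XVS26]. The paper [XNWH25] shows that transferring an embedding removes the delay on an XOR task.

**Activation patterns.** Boursier, Pillaud-Vivien and Flammarion [BPF22] described the activation patterns of gradient flow on orthogonal inputs. For ReLU regression in high dimension, Lai et al. [LWTM26] showed that samples of the matching sign stay active, while the others become and remain inactive. Property (D1) below is a finite-time counterpart for the logistic loss.

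**Feature learning for XOR distributions.** XOR data have been studied with early stopping [FCB23], with stochastic gradients [Gla24], and with convolutional networks on a patch model [MZC23]. These are different settings, and the only proof of Theorem 3.1 that we know is the one in [XWF+24]. We keep its overall plan and the following ideas from it:

- the loss derivative is nearly constant, so signed activation counts drive the dynamics;
- an active sample of the matching label stays active, and one of the opposite label is inactive at the next step;
- most neurons of the wrong sign for a pair of clusters are activated by all the noisy samples of that pair within two steps;
- averaging over the output signs makes the network nearly linear after one step.

Whatever we need of these facts is proved below.

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb I(\cdot)$ for an indicator. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. The notation $o(\cdot)$ refers to $n\to\infty$, uniformly in the other parameters. As in [XWF+24], the sample size $n$ is larger than a suitable universal constant.

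### 2.2 Data Generation Setting

Fix orthogonal vectors $\mu_1,\mu_2\in\mathbb R^p$ of common norm $\|\mu\|$, and put $M:=\|\mu\|^2$. Let $\mathsf{centers}:=\{\pm\mu_1,\pm\mu_2\}$. The clean label of a center $\nu$ is $y_\nu=1$ if $\nu=\pm\mu_1$, and $y_\nu=-1$ if $\nu=\pm\mu_2$.

**Definition 2.1** (XOR cluster data). Draw $\bar x$ uniformly from $\mathsf{centers}$ and, independently, $\xi\sim N(0,I_p)$. Then $P_{\text{clean}}$ is the law of $(\bar x+\xi,\,y_{\bar x})$. The distribution $P$ is obtained by flipping the label independently with probability $\eta$.

The training set $(x_i,y_i)_{i\in[n]}$ consists of independent draws from $P$, and we write $x_i=\bar x_i+\xi_i$.

### 2.3 Neural Network, Loss Function, and Training Procedure

With $\phi(z)=\max\{0,z\}$, the network is

$$f(x;W)=\sum_{j=1}^m a_j\,\phi(\langle w_j,x\rangle).\tag{1}$$

The output weights $a_j$ are uniform on $\{\pm1/\sqrt m\}$ and are not trained. The hidden weights start from $w_j^{(0)}\sim N(0,\omega_{\text{init}}^2I_p)$, with $\omega_{\text{init}}>0$. All these variables are independent of each other and of the data.

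Let $\sigma_{ij}^{(t)}:=\mathbb I(\langle w_j^{(t)},x_i\rangle>0)$. When this equals $1$, sample $i$ *activates* neuron $j$ at time $t$. GD with step size $\alpha$ on the loss $\frac1n\sum_i\log(1+e^{-y_if(x_i;W)})$ is

$$w_j^{(t+1)}=w_j^{(t)}+\frac{\alpha a_j}{n}\sum_{i=1}^n g_i^{(t)}\sigma_{ij}^{(t)}y_ix_i,\qquad g_i^{(t)}:=\frac1{1+e^{y_if(x_i;W^{(t)})}}.\tag{2}$$

The test error at time $t$ is

$$\operatorname{err}(t):=\mathbb P_{(x,y)\sim P_{\text{clean}}}\big(y\ne\operatorname{sgn}f(x;W^{(t)})\big).$$

## 3 Main Results

The assumptions are those of [XWF+24], with $C$ a sufficiently large universal constant.

- **(A1)** Signal strength: $\|\mu\|^2\ge Cn^{0.51}\sqrt p$.
- **(A2)** Dimension: $p\ge Cn^2\|\mu\|^2$.
- **(A3)** Label noise: $\eta\le1/C$.
- **(A4)** Step size: $\alpha\le1/(Cnp)$.
- **(A5)** Initialization scale: $\omega_{\text{init}}\,nm^{3/2}p\le\alpha\|\mu\|^2$.
- **(A6)** Width: $m\ge Cn^{0.02}$.

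**Theorem 3.1** ([XWF+24, Theorem 3.1]). *Under (A1)–(A6), the following hold with probability at least $1-n^{-\Omega(1)}-O(1/\sqrt m)$ over the data and the initialization.*

- *For $1\le t\le\sqrt n$ and all $i\in[n]$, $\ y_i=\operatorname{sgn}f(x_i;W^{(t)})$.*
- *$\frac12(1-n^{-\Omega(1)})\le\operatorname{err}(1)\le\frac12(1+n^{-\Omega(1)})$.*
- *For $Cn^{0.01}\le t\le\sqrt n$, $\ \operatorname{err}(t)\le\exp(-\Omega(n^{0.99}\|\mu\|^4/p))=\exp(-\Omega(n^{2.01}))$.*

Our argument gives a more precise statement with no extra work.

**Theorem 3.2.** *Assume (A1)–(A6) and let $n^{-0.005}\le\delta\le1$. With probability at least $1-O(\delta)$:*

- *(a) For $1\le t\le n$ and all $i\in[n]$, $\ y_i=\operatorname{sgn}f(x_i;W^{(t)})$.*
- *(b) $|\operatorname{err}(1)-\frac12|\le e^{-n}$.*
- *(c) For $C/\delta\le t\le n$, $\ \operatorname{err}(t)\le\exp(-\Omega(\delta^2n\|\mu\|^4/p))$.*

Theorem 3.1 follows by taking $\delta=n^{-0.005}$. Indeed, then $C/\delta\le Cn^{0.01}$ and $\delta^2n=n^{0.99}$, and (A1) gives $\|\mu\|^4/p\ge C^2n^{1.02}$.

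Section 4 states the lemmas behind Theorem 3.2, and Appendix A gives the complete proofs.

## 4 Proof Sketch

From now on we assume (A1)–(A6), fix $\delta$ as in Theorem 3.2, and put $\theta:=n^{0.49}\log n$. By (A1), the range of $\delta$, and (A6),

$$\frac{\sqrt p\log n}{M}\le\frac{\theta}{Cn},\qquad \theta=o(\delta\sqrt n),\qquad \frac1{m\delta^2}\le\delta.\tag{3}$$

We rescale the network by setting

$$s_j:=\sqrt m\,a_j\in\{\pm1\},\qquad v_j^{(t)}:=\frac{2n\sqrt m}{\alpha M}\,w_j^{(t)},\qquad F_t(x):=\frac1m\sum_{j}s_j\phi(\langle v_j^{(t)},x\rangle).$$

Then $f(x;W^{(t)})=\frac{\alpha M}{2n}F_t(x)$, so $F_t$ defines the same classifier.

For a center $\nu$, let $\mathcal C_\nu$ and $\mathcal N_\nu$ be the sets of samples with $\bar x_i=\nu$ whose labels are clean and flipped, respectively. Their sizes are $c_\nu$ and $n_\nu$. Define

$$u_{\nu,i}:=\frac{y_i\langle\bar x_i,\nu\rangle}{M}\in\{0,\pm1\},\qquad U_\nu:=\sum_iu_{\nu,i},\qquad A_{\nu,j}^{(t)}:=s_j\sum_{\tau=0}^{t-1}\sum_iu_{\nu,i}\,\sigma_{ij}^{(\tau)}.\tag{4}$$

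The signed activation count $A_{\nu,j}^{(t)}$ will approximate $\langle v_j^{(t)},\nu\rangle$. Note that $U_{-\nu}=-U_\nu$, $A_{-\nu,j}^{(t)}=-A_{\nu,j}^{(t)}$ and $|A_{\nu,j}^{(t)}|\le nt$.

### 4.1 Properties of the Training Data and Random Initialization

Let $\epsilon_1,\dots,\epsilon_n$ be auxiliary independent uniform signs, and put $S_\nu:=\sum_i\epsilon_iu_{\nu,i}$. We write $\mathbb P_\epsilon$ for probability over these signs with the data fixed.

**Lemma 4.1** (Training data). *With probability $1-O(\delta)$, the following hold for all $i,k\in[n]$ and all centers $\nu$.*

- **(B1)** *$|\langle x_i,x_k\rangle-\langle\bar x_i,\bar x_k\rangle-p\,\mathbb I(i=k)|\le\sqrt p\log n$ and $|\langle\xi_i,\nu\rangle|\le\sqrt p\log n$.*
- **(B2)** *$|c_\nu-(1-\eta)n/4|\le n^{2/3}$ and $|n_\nu-\eta n/4|\le n^{2/3}$.*
- **(B3)** *$|U_\nu|\ge\delta\sqrt n$ and $\mathbb P_\epsilon(S_\nu\le y_\nu U_\nu)\ge\delta$.*

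By (3) and (A2), condition (B1) implies

$$|\langle x_i,x_k\rangle-p\,\mathbb I(i=k)|\le2M,\qquad \sum_i|\langle x_i,x_k\rangle|\le2p.\tag{5}$$

By (A3), condition (B2) implies

$$c_\nu\ge0.24n,\qquad n_\nu\le0.01n,\qquad c_\nu+n_\nu\le0.26n.\tag{6}$$

Since the samples are nearly orthogonal, they activate a random neuron almost independently.

**Lemma 4.2** (Fair coins). *Fix data satisfying (B1). For each $j$, the law of $(\sigma_{ij}^{(0)})_{i\in[n]}$ is within total variation distance $1/n$ of the uniform law on $\{0,1\}^n$.*

Call neuron $j$ **$\nu$-regular** if $|A_{\nu,j}^{(1)}|>\theta$ and at most $n/7$ samples of $\mathcal C_{-\nu}$ activate it at time $0$.

**Lemma 4.3** (Initialization). *Fix data satisfying (B1)–(B3). With probability $1-O(\delta)$ over the initialization, the following hold for all centers $\nu$.*

- **(C1)** *$\|v_j^{(0)}\|\le1/\sqrt{2p}$ for all $j$.*
- **(C2)** *At time $0$, each sample $k$ activates at least $m/5$ neurons with $s_j=y_k$.*
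- **(C3)** *At most $\delta m/300$ neurons are not $\nu$-regular. At least $\delta m/3$ neurons have $s_j=y_\nu$ and $A_{\nu,j}^{(1)}\ge0$.*
- **(C4)** *$\big|\frac1m\sum_js_j\phi(A_{\nu,j}^{(1)})-U_\nu/4\big|\le|U_\nu|/8$.*

**Definition 4.4.** Following the terminology of [XWF+24], a *good run* is an outcome in which (B1)–(B3) and (C1)–(C4) hold.

A good run has probability $1-O(\delta)$. Given a good run, the analysis of training is deterministic.

### 4.2 Proof Sketch for Theorem 3.2

One activation of neuron $j$ by sample $k$ adds about $s_jy_k\,p/M$ to $\langle v_j,x_k\rangle$, and $p/M\ge Cn^2$. All the other samples together contribute $O(n)$ per step. They therefore cannot undo even one activation within $n$ steps.

**Lemma 4.5** (Activation rules). *In a good run, the following hold for $1\le t\le n$ and all $j,k,\nu$.*

- **(D1)** *If sample $k$ activated neuron $j$ at some time before $t$, then $s_jy_k\langle v_j^{(t)},x_k\rangle\ge20n^2$.*
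- **(D2)** *If it did not, then $|\langle v_j^{(t)},x_k\rangle-A_{\bar x_k,j}^{(t)}|\le\theta t$.*
- **(D3)** *$|\langle v_j^{(t)},\nu\rangle-A_{\nu,j}^{(t)}|\le\theta t$ and $\|v_j^{(t)}\|\le3t\sqrt{np}/M$.*

By (D1), up to time $n$, a sample with $y_k=s_j$ stays active once it is active, and a sample with $y_k=-s_j$ is active at most once.

The next lemma reduces the test error to the four numbers $F_t(\nu)$.

**Lemma 4.6** (Reduction to the centers). *In a good run, if $1\le t\le n$ and $|F_t(\nu)|\ge r>0$, then*

$$\mathbb P_{x\sim N(\nu,I_p)}\big(\operatorname{sgn}F_t(x)\ne\operatorname{sgn}F_t(\nu)\big)\le\sqrt2\exp\Big(-\frac{r^2M^2}{36\,t^2np}\Big).$$

#### 4.2.1 One-Step Catastrophic Overfitting

By (C2) and (D1), each training sample receives a large contribution of the correct sign from a fifth of the neurons, from time $1$ on. This gives part (a).

By (C4), $F_1(\nu)$ has the sign of $U_\nu$, which is odd in $\nu$. The label $y_\nu$ is even in $\nu$. Hence exactly two of the four centers are misclassified, which gives part (b).

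#### 4.2.2 Multi-Step Generalization

A regular neuron of sign $y_\nu$ whose first step is toward $\nu$ keeps moving toward $\nu$ at speed $\Omega(n)$. For a regular neuron of the other sign, each clean sample from the clusters $\pm\nu$ acts at most once, and the noisy samples of the two clusters nearly cancel.

**Lemma 4.7** (Feature learning). *In a good run, let neuron $j$ be $\nu$-regular and let $2\le t\le n$.*

- *(i) If $s_j=y_\nu$ and $A_{\nu,j}^{(1)}\ge0$, then $A_{\nu,j}^{(t)}\ge(t-1)n/20$.*
- *(ii) If $s_j=-y_\nu$, then $A_{\nu,j}^{(t)}\le n+2n^{2/3}t$.*

Summing over the neurons with (C3) gives $y_\nu F_t(\nu)=\Omega(\delta nt)$ for $t\ge C/\delta$. Part (c) then follows from Lemma 4.6.

## 5 Discussion

The proof separates two scales. A sample's effect on its own pre-activation has size $p/M$ and produces interpolation in one step. The signed counts of the aligned neurons grow by order $n$ per step, and they determine the predictions on new data. Taking $\delta$ to be a small constant in Theorem 3.2 shows that, with probability $0.99$, the test error falls to $\exp(-\Omega(n\|\mu\|^4/p))$ after a constant number of steps.

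Our argument stops at time $n$, because over much longer periods a sample could activate a neuron of the opposite sign again. The auxiliary results in the appendix of [XWF+24] are stated up to time $1/(\sqrt n\,p\alpha)-2$, which exceeds $n$ for very small step sizes. That range is not part of Theorem 3.1, and we do not treat it. We also leave open their questions about $t\to\infty$ and about lower dimensions.

## References

- [BLLT20] P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.
- [BPF22] E. Boursier, L. Pillaud-Vivien, N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. *NeurIPS*, 2022.
- [CCBG22] Y. Cao, Z. Chen, M. Belkin, Q. Gu. Benign overfitting in two-layer convolutional neural networks. *NeurIPS*, 2022.
- [DMR18] L. Devroye, A. Mehrabian, T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.
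- [FCB22] S. Frei, N. Chatterji, P. Bartlett. Benign overfitting without linearity: neural network classifiers trained by gradient descent for noisy linear data. *COLT*, 2022.
- [FCB23] S. Frei, N. Chatterji, P. Bartlett. Random feature amplification: feature learning and generalization in neural networks. *JMLR*, 2023.
- [GMSN23] E. George, M. Murray, W. Swartworth, D. Needell. Training shallow ReLU networks on noisy data using hinge loss: when do we overfit and is it benign? *NeurIPS*, 2023.
- [Gla24] M. Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity: a case study in the XOR problem. *ICLR*, 2024.
- [KCCG23] Y. Kou, Z. Chen, Y. Chen, Q. Gu. Benign overfitting in two-layer ReLU convolutional neural networks. *ICML*, 2023.
- [LWTM26] K.-W. Lai, G. Wang, M. Tao, V. Muthukumar. How does the ReLU activation affect the implicit bias of gradient descent on high-dimensional neural network regression? arXiv:2603.04895.
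- [LJL+24] K. Lyu, J. Jin, Z. Li, S. Du, J. Lee, W. Hu. Dichotomy of early and late phase implicit biases can provably induce grokking. *ICLR*, 2024.
- [MZC23] X. Meng, D. Zou, Y. Cao. Benign overfitting in two-layer ReLU convolutional neural networks for XOR data. arXiv:2310.01975.
- [PBE+22] A. Power, Y. Burda, H. Edwards, I. Babuschkin, V. Misra. Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177.
- [Tsy09] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- [Wai19] M. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.
- [XG23] X. Xu, Y. Gu. Benign overfitting of non-smooth neural networks beyond lazy training. *AISTATS*, 2023.
- [XNWH25] Z. Xu, Z. Ni, Y. Wang, W. Hu. Let me grok for you: accelerating grokking via embedding transfer from a weaker model. arXiv:2504.13292.
- [XVS26] M. Xu, G. Vardi, I. Safran. To grok grokking: provable grokking in ridge regression. arXiv:2601.19791.
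- [XWF+24] Z. Xu, Y. Wang, S. Frei, G. Vardi, W. Hu. Benign overfitting and grokking in ReLU networks for XOR cluster data. *ICLR*, 2024. arXiv:2310.02541.

## Appendix A: Proofs

Besides the inequalities of Markov, Chebyshev and Jensen, we use only the standard facts (P1)–(P4) listed in Appendix A.5.

### A.1 Properties of the Training Data

**Proof of Lemma 4.1.**

*(B1).* Put $r=\frac13\log n$. The variables $\|\xi_i\|^2$ and $\frac12\|\xi_i\pm\xi_k\|^2$, for $i\ne k$, are $\chi^2_p$. The variables $\langle\xi_i,\nu\rangle$ are centered Gaussians of variance $M\le p$. By (P1), all of them lie within $r\sqrt p$ of their means, except with probability $O(n^2e^{-r^2/8})=O(1/n)$.

On this event, polarization gives $|\langle\xi_i,\xi_k\rangle-p\,\mathbb I(i=k)|\le r\sqrt p$. Now (B1) follows from

$$\langle x_i,x_k\rangle-\langle\bar x_i,\bar x_k\rangle=\langle\xi_i,\xi_k\rangle+\langle\xi_i,\bar x_k\rangle+\langle\bar x_i,\xi_k\rangle.$$

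*(B2).* Each count is binomial, with the stated mean and variance at most $n$. By Chebyshev's inequality, (B2) fails with probability $O(n^{-1/3})$.

*(B3).* Fix $\nu$, and condition on all the labels and on the set $\{i:\bar x_i=\pm\nu\}$. The size $K$ of this set is at least $n/3$, except with probability $O(1/n)$. The $K$ nonzero $u_{\nu,i}$ are now independent uniform signs. So $y_\nu U_\nu$ is a sum of $K$ independent uniform signs, and (P3) gives

$$\mathbb P(|U_\nu|<\delta\sqrt n)\le\frac{2\delta\sqrt n+1}{\sqrt K}=O(\delta).$$

Let $G$ be the distribution function of such a sum. For any fixed values of the $u_{\nu,i}$, the variable $S_\nu$ also has distribution function $G$. The second condition in (B3) therefore reads $G(y_\nu U_\nu)\ge\delta$. It fails with probability at most $\delta$, because every random variable $Z$ with distribution function $G$ satisfies $\mathbb P(G(Z)<\delta)\le\delta$. A union bound over the four centers completes the proof. ∎

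### A.2 Properties of the Initial Weights and Activation Patterns

**Proof of Lemma 4.2.** We use the usual comparison of Gaussians in total variation; see [DMR18] for sharp forms. The activations are determined by the signs of the variables $\langle w_j^{(0)},x_i\rangle/(\omega_{\text{init}}\|x_i\|)$, whose joint law is $N(0,\Sigma)$ with $\Sigma_{ii}=1$. For $i\ne k$, (5) and (A2) give $|\Sigma_{ik}|\le4M/p\le n^{-2}$.

The eigenvalues $\rho_1,\dots,\rho_n$ of $\Sigma-I_n$ therefore satisfy $\sum_l\rho_l^2=\|\Sigma-I_n\|_F^2\le n^{-2}$. Since $\rho-\log(1+\rho)\le\rho^2$ for $|\rho|\le\frac12$,

$$\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(0,I_n)\big)=\frac12\sum_l\big(\rho_l-\log(1+\rho_l)\big)\le\frac1{2n^2}.$$

By (P4), the two Gaussians are within total variation distance $1/n$. Taking signs cannot increase this distance, and the signs of an $N(0,I_n)$ vector are uniform. ∎

**Proof of Lemma 4.3.** With the data fixed, the pairs $(s_j,w_j^{(0)})$ are i.i.d., and $s_j$ is independent of $w_j^{(0)}$.

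*(C1).* By (A5),

$$\mathbb E\sum_j\|v_j^{(0)}\|^2=\frac{4n^2m^2p\,\omega_{\text{init}}^2}{\alpha^2M^2}\le\frac4{mp}.$$

By Markov's inequality, (C1) fails with probability at most $8/m=O(\delta)$.

*(C2).* For a given $k$, each neuron qualifies with probability $1/4$. By (P2) and (A6), (C2) fails with probability at most $ne^{-m/200}=O(\delta)$.

For the last two conditions, it suffices to treat one center $\nu$. Let $D_j:=\sum_iu_{\nu,i}\sigma_{ij}^{(0)}$, so that $A_{\nu,j}^{(1)}=s_jD_j$. If the activations are replaced by the fair coins $(1+\epsilon_i)/2$, then $D_j$ becomes $(U_\nu+S_\nu)/2$. By Lemma 4.2, this replacement changes the probability of any event concerning one neuron by at most $1/n$.

*(C3).* For fair coins, (P3) and (6) show that $|D_j|\le\theta$ has probability $O(\theta/\sqrt n)$. The number of active samples in $\mathcal C_{-\nu}$ is binomial with mean at most $0.13n$, so by Chebyshev's inequality it exceeds $n/7$ with probability $O(1/n)$. Hence, by (3),

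$$\mathbb P(j\text{ is not }\nu\text{-regular})=o(\delta).$$

By the symmetry of $S_\nu$ and (B3),

$$\mathbb P\big(s_j=y_\nu,\ A_{\nu,j}^{(1)}\ge0\big)\ge\tfrac12\,\mathbb P_\epsilon(S_\nu\le y_\nu U_\nu)-\tfrac1n\ge\tfrac\delta2-\tfrac1n.$$

So (C3) can fail only if one of two empirical frequencies deviates from its mean by $\Omega(\delta)$. Each has variance at most $1/m$. By Chebyshev's inequality and (3), this has probability $O(1/(m\delta^2))=O(\delta)$.

*(C4).* Let $Z_j:=s_j\phi(s_jD_j)$. Each $\sigma_{ij}^{(0)}$ has mean exactly $1/2$, and $\phi(z)-\phi(-z)=z$. Thus

$$\mathbb EZ_j=\tfrac12\mathbb ED_j=U_\nu/4.$$

Since $0\le D_j^2\le n^2$, the comparison with fair coins and (B3) give

$$\mathbb EZ_j^2\le\mathbb ED_j^2\le\frac{U_\nu^2+n}{4}+n^2\cdot\frac1n\le\frac{2U_\nu^2}{\delta^2}.$$

By Chebyshev's inequality, (C4) fails with probability at most $128/(m\delta^2)=O(\delta)$. ∎

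### A.3 Trajectory Analysis of the Neurons

**Proof of Lemma 4.5.** Summing (2) gives

$$v_j^{(t)}=v_j^{(0)}+\frac{s_j}{M}\sum_i\lambda_{ij}^{(t)}y_ix_i,\qquad \lambda_{ij}^{(t)}:=\sum_{\tau<t}2g_i^{(\tau)}\sigma_{ij}^{(\tau)}\in[0,2t].\tag{7}$$

By (C1) and (5), $|\langle v_j^{(0)},x_k\rangle|\le1$. For $0\le\tau\le n$, equations (5) and (7) then give

$$|\langle v_j^{(\tau)},x_k\rangle|\le1+4np/M\le5np/M.$$

Hence $|f(x_k;W^{(\tau)})|\le\frac52\alpha p\le1/n$ by (A4). Since $|2/(1+e^z)-1|\le|z|$, it follows that

$$|2g_k^{(\tau)}-1|\le1/n\qquad\text{for all }k\in[n],\ 0\le\tau\le n.\tag{8}$$

Take the inner product of (7) with $x_k$, and make three approximations.

- Drop $\langle v_j^{(0)},x_k\rangle$. The error is at most $1$.
- Replace $\langle x_i,x_k\rangle$ by $p\,\mathbb I(i=k)+\langle\bar x_i,\bar x_k\rangle$. By (B1) and (3), the error is at most $2\theta t/C$.
- Replace the resulting term $s_j\sum_i\lambda_{ij}^{(t)}u_{\bar x_k,i}$ by $A_{\bar x_k,j}^{(t)}$. By (8), the error is at most $t$.

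The errors add up to at most $\theta t$, so

$$\Big|\langle v_j^{(t)},x_k\rangle-s_jy_k\lambda_{kj}^{(t)}\frac pM-A_{\bar x_k,j}^{(t)}\Big|\le\theta t.\tag{9}$$

If sample $k$ has not activated neuron $j$ before time $t$, then $\lambda_{kj}^{(t)}=0$, and (9) is (D2). Otherwise $\lambda_{kj}^{(t)}\ge1/2$ by (8). Then (9) and (A2) give (D1):

$$s_jy_k\langle v_j^{(t)},x_k\rangle\ge Cn^2/2-nt-\theta t\ge20n^2.$$

The same three approximations apply to the inner product of (7) with $\nu$, where now $\langle x_i,\nu\rangle$ is replaced by $\langle\bar x_i,\nu\rangle$. This proves the first half of (D3). For the second half, (5) gives $\|\sum_i\lambda_{ij}^{(t)}y_ix_i\|^2\le8t^2np$. As $M\le p$, we obtain

$$\|v_j^{(t)}\|\le\frac1{\sqrt{2p}}+\frac{t\sqrt{8np}}M\le\frac{3t\sqrt{np}}M.\qquad∎$$

**Proof of Lemma 4.7.** Write $A^{(t)}=A_{\nu,j}^{(t)}$, and let $h_\tau(\mathcal S)$ be the number of samples in $\mathcal S$ that activate neuron $j$ at time $\tau$. By (4), $A^{(0)}=0$ and

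$$A^{(\tau+1)}-A^{(\tau)}=s_jy_\nu\big[h_\tau(\mathcal C_\nu)-h_\tau(\mathcal N_\nu)-h_\tau(\mathcal C_{-\nu})+h_\tau(\mathcal N_{-\nu})\big].\tag{10}$$

*(i).* By regularity, $A^{(1)}>\theta$. Every sample of $\mathcal C_\nu$ has label $s_j$. It is active at time $1$, by (D1) if it was active at time $0$ and by (D2) otherwise. By (D1) it then stays active.

Suppose that $1\le t<n$ and that $A^{(\tau)}>\theta\tau$ for all $1\le\tau\le t$, as is the case for $t=1$. Applying (D2) at the times $1,\dots,t$ in turn, we see that the samples of $\mathcal C_{-\nu}$ that were inactive at time $0$ remain inactive through time $t$. So $h_t(\mathcal C_{-\nu})\le n/7$ by regularity. Now (6) and (10) give

$$A^{(t+1)}-A^{(t)}\ge0.24n-0.01n-n/7\ge n/20>\theta.$$

The hypothesis thus extends to $t+1$. By induction the displayed bound holds for all $1\le t<n$, and summing it proves (i).

*(ii).* Now the clean samples of the clusters $\pm\nu$ have label $-s_j$, so by (D1) each is active at most once. The noisy samples of these clusters have label $s_j$.

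We claim that $A^{(\tau)}<-\theta\tau$ for some $\tau\in\{1,2\}$. If this fails for $\tau=1$, then $A^{(1)}>\theta$ by regularity. By (D2), every sample of $\mathcal C_\nu$ is then active at time $0$ or $1$. By (D1) and (D2), no sample of $\mathcal C_{-\nu}$ is active at time $1$. Hence (10), regularity and (6) give

$$A^{(2)}\le-c_\nu+2n_\nu+n/7\le-n/20<-2\theta,$$

which proves the claim.

At that time $\tau$ we have $A_{-\nu,j}^{(\tau)}>\theta\tau$. So every sample of $\mathcal N_{-\nu}$ is active at time $\tau$, by (D1) or (D2), and it stays active by (D1). Summing (10) and using (B2), we conclude that

$$A^{(t)}\le tn_\nu+c_{-\nu}-(t-2)n_{-\nu}=t(n_\nu-n_{-\nu})+c_{-\nu}+2n_{-\nu}\le2n^{2/3}t+n.\qquad∎$$

### A.4 Proof of the Main Theorem

**Proof of Lemma 4.6.** Write $x=\nu+\xi$ with $\xi\sim N(0,I_p)$, and let $R:=3t\sqrt{np}/M$. Since $\phi$ is $1$-Lipschitz,

$$|F_t(x)-F_t(\nu)|\le Y:=\frac1m\sum_j|\langle v_j^{(t)},\xi\rangle|.$$

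By (D3), each $\langle v_j^{(t)},\xi\rangle$ is a centered Gaussian of variance at most $R^2$. Jensen's inequality gives

$$\mathbb E\,e^{Y^2/(4R^2)}\le\frac1m\sum_j\mathbb E\,e^{\langle v_j^{(t)},\xi\rangle^2/(4R^2)}\le\sqrt2.$$

The two signs can differ only if $Y\ge r$. By Markov's inequality, this has probability at most $\sqrt2\,e^{-r^2/(4R^2)}$. ∎

**Proof of Theorem 3.2.** By Lemmas 4.1 and 4.3, it suffices to prove (a)–(c) in a good run.

*(a) Overfitting.* Fix a sample $k$ and $1\le t\le n$. Neurons with $s_j=y_k$ contribute nonnegatively to $y_kF_t(x_k)$. By (C2) and (D1), at least $m/5$ of them have $\langle v_j^{(t)},x_k\rangle\ge20n^2$. Every neuron with $s_j=-y_k$ has $\langle v_j^{(t)},x_k\rangle\le nt+\theta t\le2n^2$, by (D1) or (D2). Hence

$$y_kF_t(x_k)\ge4n^2-2n^2>0.$$

*(b) One-step test error.* By (D3) and (C4),

$$|F_1(\nu)-U_\nu/4|\le|U_\nu|/8+\theta.$$

By (B3) and (3), it follows that $F_1(\nu)$ has the sign of $U_\nu$ and that $|F_1(\nu)|\ge\delta\sqrt n/10$. Since $U_{-\nu}=-U_\nu$ and $y_{-\nu}=y_\nu$, exactly two of the four centers are misclassified. Averaging Lemma 4.6 over the centers gives

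$$\Big|\operatorname{err}(1)-\frac12\Big|\le\sqrt2\exp\Big(-\frac{\delta^2M^2}{3600\,p}\Big)\le e^{-n},$$

where the last step uses $\delta^2M^2/p\ge C^2n^{1.01}$, from (A1).

*(c) Generalization.* Fix a center $\nu$ and $C/\delta\le t\le n$. By (D3),

$$y_\nu F_t(\nu)\ge\frac1m\sum_jy_\nu s_j\,\phi(A_{\nu,j}^{(t)})-\theta t.$$

The terms with $s_j=y_\nu$ are nonnegative. By (C3), Lemma 4.7(i) applies to at least $\delta m/3-\delta m/300\ge\delta m/4$ of them. Among the neurons with $s_j=-y_\nu$, the $\nu$-regular ones satisfy Lemma 4.7(ii). The others number at most $\delta m/300$ and have $A_{\nu,j}^{(t)}\le nt$. Therefore

$$\begin{aligned}y_\nu F_t(\nu)&\ge\frac{\delta n(t-1)}{80}-(n+2n^{2/3}t)-\frac{\delta nt}{300}-\theta t\\&\ge\delta nt\Big(\frac1{80}-\frac1{300}-\frac2{\delta t}-\frac3{\delta n^{1/3}}\Big)\ \ge\ \frac{\delta nt}{200},\end{aligned}$$

because $\delta t\ge C$ and $\delta n^{1/3}\ge n^{0.3}$. Applying Lemma 4.6 at each center with $r=\delta nt/200$ yields

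$$\operatorname{err}(t)\le\sqrt2\exp\Big(-\frac{\delta^2nM^2}{1200^2\,p}\Big)=\exp\big(-\Omega(\delta^2n\|\mu\|^4/p)\big).$$

This proves Theorem 3.2, and with it Theorem 3.1. ∎

### A.5 Probability Lemmas

- **(P1)** *Gaussian and chi-square tails* [Wai19, Examples 2.1 and 2.11]. If $Z\sim N(0,1)$ and $r>0$, then $\mathbb P(|Z|\ge r)\le2e^{-r^2/2}$. If $Q\sim\chi^2_p$ and $0<r<\sqrt p$, then $\mathbb P(|Q-p|\ge r\sqrt p)\le2e^{-r^2/8}$.
- **(P2)** *Hoeffding's inequality* [Wai19, Section 2.1]. An average of $m$ independent $[0,1]$-valued variables falls below its mean by $r>0$ or more with probability at most $e^{-2mr^2}$.
- **(P3)** *Central binomial bound.* A sum of $K\ge1$ independent uniform signs takes any given value with probability at most $2^{-K}\binom K{\lfloor K/2\rfloor}\le K^{-1/2}$. It therefore lies in a given interval of length $\ell$ with probability at most $(\ell+1)/\sqrt K$.
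- **(P4)** *Pinsker's inequality* [Tsy09, Lemma 2.5]. For probability measures $Q_1,Q_2$, the total variation distance $\sup_E|Q_1(E)-Q_2(E)|$ is at most $\sqrt{\mathrm{KL}(Q_1\|Q_2)/2}$.
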